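\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
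\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal transport for L-statistics with heterogeneous marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport problems whose cost depends on many order statistics of a risk portfolio. The main example is an L-statistic, whose mean has classical sharp bounds when the marginals are identical. For arbitrary finitely supported marginals and unimodal weights, we show that both sharp bounds, couplings attaining them, and the worst-case Expected Shortfall can be computed exactly in polynomial time. This follows from a result on maximizing more general costs. They may depend arbitrarily on $d$ marked order statistics, symmetrically and supermodularly on one window between marked ranks, and linearly, with increasing weights, on each remaining block. On a grid of $m$ points, the running time is $m^d$ times a fixed polynomial. For general marginals and continuous, suitably integrable costs of this form, some maximizer makes the window comonotonic given the marked order statistics. Two windows make the problem NP-hard, and under the Exponential Time Hypothesis the exponent must grow linearly in $d$. Finally, it is NP-complete to decide whether given laws of all order statistics are compatible with given marginals.

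\textbf{Keywords}: multi-marginal optimal transport, L-statistics, dependence uncertainty, supermodularity, Expected Shortfall.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bounding a function of several risks with known marginals and unknown dependence is a multi-marginal optimal transport (OT) problem, with a long history in probability, operations research and risk management \citep{R13}. \citet{LSW26} recently developed this theory for a function of one order statistic. Many quantities of interest involve a large number of order statistics at once. Examples are trimmed means, smooth quantile estimators \citep{HD82}, L-moments \citep{H90} and rank-dependent evaluations of a portfolio. This paper treats such costs without assuming that the marginals agree.

Let $\F=\F(F_1,\dots,F_n)$ be the set of random vectors $\bX=(X_1,\dots,X_n)$ with marginal cdfs $F_1,\dots,F_n$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $\bX$. For a function $c$ of the order statistics, we consider
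\begin{equation}\label{eq:mean}
\inf_{\bX\in\F}\E[c(\bX)]\quad\text{and}\quad\sup_{\bX\in\F}\E[c(\bX)],
\end{equation}
and, for a risk measure $\rho$ such as Expected Shortfall (ES),
\begin{equation}\label{eq:risk}
\sup_{\bX\in\F}\rho(c(\bX)).
\end{equation}
The main example is the \emph{L-statistic} $L_\ba(\bx)=\sum_{k=1}^n a_kx_{(k)}$ with weights $\ba\in\R^n$.

For identical marginals, \citet{R93} solved \eqref{eq:mean} for every L-statistic. He showed that in this case $G_1,\dots,G_n$ are the cdfs of the order statistics of some $\bX\in\F$ if and only if
\begin{equation}\label{eq:rychlik}
G_1\ge\dots\ge G_n\quad\text{and}\quad\sum_{k=1}^nG_k=\sum_{i=1}^nF_i .
\end{equation}
For different marginals, \eqref{eq:rychlik} is only necessary, as one sees from $X_1=0$, $X_2=1$ and $G_1=G_2=(F_1+F_2)/2$. Sharp bounds are then available for monotone weights and for a single order statistic. For other weights one can solve the transport problem directly, but on a grid of $m$ points it has $m^n$ variables. This leaves three questions.
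\begin{enumerate}[(a)]
\item What structure do optimal couplings have?
\item Can \eqref{eq:mean} and \eqref{eq:risk} be solved efficiently for non-monotone weights spread over many ranks?
\item Does \eqref{eq:rychlik} have a tractable replacement for different marginals?
\end{enumerate}

We approach them through a class of functions that we call \emph{window costs} (Definition~\ref{def:window}). A set of $d$ marked ranks divides the other ranks into blocks. The cost may depend arbitrarily on the marked order statistics. It is symmetric and supermodular in one block, the window, and it is linear with increasing weights on each other block.

First, for arbitrary marginals, every coupling can be replaced by one under which the window is comonotonic given the marked order statistics (Theorem~\ref{thm:structure}). For fixed marked ranks and window, one replacement weakly increases the mean of all continuous window costs that satisfy an integrability condition.

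Second, for marginals on a grid of $m$ points, the maximal mean of a window cost and a maximizing coupling can be computed exactly in time $m^d$ times a fixed polynomial in the input size (Theorem~\ref{thm:main}). This is our main result. If $\ba$ is unimodal, then $L_\ba$ and $-L_\ba$ are both window costs with $d=1$. Hence both problems in \eqref{eq:mean} are solvable in polynomial time, and so is \eqref{eq:risk} for ES (Corollary~\ref{cor:unimodal}). The difficulty lies in choosing which risks occupy the window. For a general supermodular function, such a choice contains the densest subgraph problem. We show that symmetry and the order of the real line make the problem supermodular in suitable dual variables.

Third, the answer to (c) is negative unless $\mathrm P=\mathrm{NP}$. Compatibility of $G_1,\dots,G_n$ with two-point marginals is NP-complete, and maximizing the mean of the sum of every third order statistic is NP-hard (Theorem~\ref{thm:all}). Moreover, both restrictions in the main result are needed. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(d)$ (Theorem~\ref{thm:eth}), and the problem with two supermodular windows is NP-hard (Theorem~\ref{thm:two}).

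Section~\ref{sec:window} defines window costs. Section~\ref{sec:tool} gives the exchange argument behind our positive results. Sections~\ref{sec:structure}, \ref{sec:algorithm} and~\ref{sec:hard} address questions (a), (b) and (c), respectively, and Section~\ref{sec:conclusion} records what remains open.

\paragraph{Related literature.}
Comonotonicity maximizes the mean of a supermodular cost \citep{L53,T80}, which settles the supremum in \eqref{eq:mean} for decreasing weights. For increasing weights, $L_\ba$ is a maximum of linear functions, and the supremum is covered by the methods of \citet{LR76}, \citet{MN79} and \citet{NST09}. For different marginals, \citet{R95} studied bounds based on their average and the conditions for attainment. The closest work is \citet[Appendix A]{LSW26}, where the attainable laws of one order statistic on a finite grid are described by a linear program of polynomial size. Conditioning on marked order statistics follows their approach. Enumeration of thresholds is also standard in $k$-sum optimization \citep{PA96}.

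\citet{AB21,AB23} show that multi-marginal OT is polynomially equivalent to a discrete optimization problem, and they solve it for graphical and set-optimization costs and, approximately, for low-rank costs. We use this equivalence, and our task is to solve the discrete problem for window costs. \citet{NPR23} apply submodular minimization to the expected maximum of an explicit list of supermodular functions. In our setting, the window can be filled in exponentially many ways. Our exchange argument is of the kind used for complements and substitutes in assignment and flow problems \citep{S62,GP81,MS05}, and our majorants come from the greedy construction of \citet{E70}.

\section{Window costs}\label{sec:window}

We work on an atomless probability space and write $[n]=\{1,\dots,n\}$. Monotonicity is meant in the weak sense. Inequalities between vectors and the operations $\vee$ and $\wedge$ are componentwise. For $S\subseteq[n]$, write $\bx_{(S)}=(x_{(k)})_{k\in S}$. A random vector is \emph{comonotonic} if its support is a chain, that is, a totally ordered set.

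A function $\Phi:\R^w\to\R$ is \emph{supermodular} if $\Phi(\bs\vee\bs')+\Phi(\bs\wedge\bs')\ge\Phi(\bs)+\Phi(\bs')$ for all $\bs,\bs'$, and \emph{symmetric} if it is invariant under permutations of its arguments. We use two standard examples. A convex function of $\sum_lf(s_l)$ is supermodular if $f$ is monotone. The product of $\sum_lf(s_l)$ and $\sum_l\tilde f(s_l)$ is supermodular if $f$ and $\tilde f$ are both decreasing.

Let $K\subseteq[n]$ be a set of $d$ \emph{marked ranks}. The maximal intervals of $[n]\setminus K$ are called \emph{blocks}. Let the \emph{window} $W$ be a block or the empty set, and put $w=|W|$ and $R=[n]\setminus(K\cup W)$.

\begin{definition}\label{def:window}
A \emph{window cost} of type $(K,W)$ is a function
\[
c(\bx)=\Phi\bigl(\bx_{(W)};\bx_{(K)}\bigr)+\sum_{k\in R}a_kx_{(k)},\qquad \bx\in\R^n,
\]
where $\Phi(\cdot\,;\tau)$ is symmetric and supermodular on $\R^w$ for each $\tau\in\R^K$, and $a_k\le a_{k+1}$ whenever $k,k+1\in R$.
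\end{definition}

For $\ba\in\R^n$, let $d(\ba)$ be the smallest size of a set $K$ such that $\ba$ is monotone on every block and increasing on all blocks but at most one. We call $\ba$ \emph{unimodal} if $a_1\le\dots\le a_k\ge\dots\ge a_n$ for some $k\in[n]$.

\begin{proposition}\label{prop:L}
The function $L_\ba$ is a window cost with $d(\ba)$ marked ranks. If $\ba$ is unimodal, then $d(\ba)\le1$ and $d(-\ba)\le1$.
\end{proposition}

\begin{proof}
Choose $K$ attaining $d(\ba)$, and let $W$ be the exceptional block, if there is one. Let $b_1\ge\dots\ge b_w$ be the weights on $W$. The function $g(N)=\sum_{l>w-N}b_l$ is convex on $\{0,\dots,w\}$. If all entries of $\bs$ are at least $t_0$, then
\[
\sum_{l=1}^wb_ls_{(l)}=t_0g(w)+\int_{t_0}^\infty g\bigl(|\{l:s_l>t\}|\bigr)\,\mathrm dt .
\]
The integrand is supermodular in $\bs$, and hence so is the left-hand side. Adding the terms of the marked ranks to it gives $\Phi$. For unimodal $\ba$, mark a mode.
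\end{proof}

\begin{example}\label{ex:costs}
The following are window costs.
\begin{enumerate}[(i)]
\item Any function of $d$ order statistics, with $W=\varnothing$. The case $d=1$ is that of \citet{LSW26}.
\item Trimmed means, the Harrell--Davis quantile estimator and the first three sample L-moments, as well as their negatives, with $d\le1$. In each case $\ba$ or $-\ba$ is unimodal.
\item A convex function of a trimmed mean, and the negative of the variance of a trimmed sample, with $d\le2$. Here $W$ consists of the retained ranks and $K$ of the ranks adjacent to $W$.
\end{enumerate}
\end{example}

\section{Technical tool: Placements and exchanges}\label{sec:tool}

Exchanging components between two outcomes preserves the marginals, but it may change all ranks. We control the ranks by assigning the components to slots with prescribed ranges.

Fix a type $(K,W)$ and an increasing vector $\tau=(\tau_j)_{j\in K}$. For $k\in[n]$, let
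\[
I_k=\{y\in\R:\ y\ge\tau_j\text{ for all marked }j\le k,\ \ y\le\tau_j\text{ for all marked }j\ge k\}.
\]
Thus $I_k=\{\tau_k\}$ for $k\in K$, and $I_k$ is constant on each block. The \emph{slots} are the ranks outside $W$ and, if $w>0$, one more slot $*$ representing the window. We put $I_*=I_k$ for $k\in W$.

\begin{definition}
A \emph{placement} for $\tau$ is a pair $\pi=(\bx,\sigma)$, where $\bx\in\R^n$ and $\sigma$ maps $[n]$ to the slots, such that each slot other than $*$ is used exactly once and $x_i\in I_{\sigma(i)}$ for all $i$. Its \emph{window vector} $\bs(\pi)\in\R^w$ lists the values $x_i$ with $\sigma(i)=*$ in increasing order.
\end{definition}

If $\bx_{(K)}=\tau$, then sending each $i$ to the slot of its rank, with ties broken by index, gives a placement. We call it the \emph{sorted placement} of $\bx$.

\begin{lemma}\label{lem:placement}
Let $c$ be a window cost of type $(K,W)$. Every placement $\pi=(\bx,\sigma)$ for $\tau$ satisfies $\bx_{(K)}=\tau$, $\bx_{(W)}=\bs(\pi)$ and
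\[
c(\bx)\ge\Phi(\bs(\pi);\tau)+\sum_{i:\,\sigma(i)\in R}a_{\sigma(i)}x_i .
\]
Equality holds for sorted placements.
\end{lemma}

\begin{proof}
If $k<k'$ are not in a common block, then some marked $j$ satisfies $k\le j\le k'$. In this case no point of $I_k$ exceeds a point of $I_{k'}$. Hence sorting the values within each block sorts $\bx$, which gives the two identities. The weights increase on each block in $R$, so the rearrangement inequality gives the remaining claims.
\end{proof}

Write $\psi(\bs)=(\sum_l\arctan s_l)^2$. This bounded, symmetric and supermodular function will be used to break ties.

\begin{lemma}\label{lem:exchange}
For any placements $\pi=(\bx,\sigma)$ and $\pi'=(\bx',\sigma')$ for $\tau$, there are placements $\pi^+$ and $\pi^-$ for $\tau$ with the following properties.
\begin{enumerate}[(i)]
\item They are obtained from $\pi$ and $\pi'$ by interchanging $(x_i,\sigma(i))$ and $(x_i',\sigma'(i))$ for some indices $i$.
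\item We have $\bs(\pi^+)\ge\bs(\pi)\vee\bs(\pi')$.
\item For every symmetric supermodular $\Phi:\R^w\to\R$,
\[
\Phi(\bs(\pi^+))+\Phi(\bs(\pi^-))\ge\Phi(\bs(\pi))+\Phi(\bs(\pi')).
\]
For $\Phi=\psi$, the inequality is strict if $\bs(\pi)$ and $\bs(\pi')$ are incomparable.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $w>0$. Form a directed multigraph on the slots with one arc for each $i\in[n]$, going from $\sigma(i)$ to $\sigma'(i)$. The slot $*$ has $w$ outgoing and $w$ incoming arcs, and every other slot has one of each. Start along an arc leaving $*$ and continue until the first return to $*$. This produces $w$ arc-disjoint cycles, possibly loops, each visiting $*$ once.

Suppose that the $l$-th cycle leaves $*$ by the arc $i_l$ and enters it by the arc $j_l$. Then $\mathbf v=(x_{i_l})_{l\in[w]}$ and $\mathbf v'=(x'_{j_l})_{l\in[w]}$ list the window values of $\pi$ and $\pi'$. Interchange $(x_i,\sigma(i))$ and $(x_i',\sigma'(i))$ for all arcs $i$ of the $l$-th cycle. Each slot is used as often as before, and each value stays with its slot, so we obtain two placements. The only change in their windows is that $x_{i_l}$ and $x'_{j_l}$ trade places.

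Do this for exactly those $l$ with $x_{i_l}<x'_{j_l}$, and call the results $\pi^+$ and $\pi^-$. Their window values are listed by $\mathbf v\vee\mathbf v'$ and $\mathbf v\wedge\mathbf v'$. This gives (i) and the inequality in (iii). It also gives (ii), because sorting preserves the componentwise order.

Finally, the sum of the arctangents over both windows is unchanged. If $\bs(\pi)$ and $\bs(\pi')$ are incomparable, then by (ii) the sum over the window of $\pi^+$ is strictly larger than those for $\pi$ and for $\pi'$. Strict convexity of the square proves the last claim.
\end{proof}

\section{Comonotonicity within the window}\label{sec:structure}

A window cost is usually not supermodular on $\R^n$, and the comonotonic coupling need not maximize its mean. The next result shows that a local form of comonotonicity remains optimal. We call $c$ \emph{regular} if it is continuous and $|c(\bx)|\le\sum_if_i(x_i)$ for some functions $f_i\ge0$ with $\int f_i\,\mathrm dF_i<\infty$.

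\begin{theorem}\label{thm:structure}
Fix arbitrary marginals $F_1,\dots,F_n$ and a type $(K,W)$. For every $\bX\in\F$, there is $\bY\in\F$ such that
\begin{enumerate}[(i)]
\item $\bY_{(K)}$ has the same law as $\bX_{(K)}$;
\item conditionally on $\bY_{(K)}$, the vector $\bY_{(W)}$ is comonotonic;
\item $\E[c(\bY)]\ge\E[c(\bX)]$ for every regular window cost $c$ of type $(K,W)$.
\end{enumerate}
In particular, each such cost has a maximizing coupling that satisfies (ii).
\end{theorem}

\begin{proof}
The joint laws with the given marginals form a weakly compact set. A regular cost is uniformly integrable over this set, so its mean is weakly continuous there. Hence the laws satisfying (iii) form a nonempty compact set. Choose $\bY$ among them to maximize $\E[\psi(\bY_{(W)})]$. Every bounded continuous function of $\bx_{(K)}$, as well as its negative, is a regular window cost. Thus (i) holds.

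Let $\bY'$ be a copy of $\bY$ with $\bY'_{(K)}=\bY_{(K)}$ that is conditionally independent of $\bY$ given $\bY_{(K)}$. Apply Lemma~\ref{lem:exchange} to their sorted placements, and let $\bY^+$ and $\bY^-$ be the resulting vectors. They are measurable, since the construction depends only on the ordering of the $2n$ components. Let $\widetilde\bY$ be one of them, chosen by an independent fair coin.

By Lemma~\ref{lem:exchange}(i), we have $\widetilde\bY\in\F$. The exchange also preserves the total of the linear terms in Lemma~\ref{lem:placement}. Therefore Lemmas~\ref{lem:placement} and~\ref{lem:exchange}(iii) give
\[
c(\bY^+)+c(\bY^-)\ge c(\bY)+c(\bY')
\]
for every window cost $c$ of type $(K,W)$, and so $\widetilde\bY$ satisfies (iii). By the choice of $\bY$ and the strict inequality in Lemma~\ref{lem:exchange}(iii), the vectors $\bY_{(W)}$ and $\bY'_{(W)}$ are almost surely comparable. Incomparable pairs form an open set. Hence almost every conditional law of $\bY_{(W)}$ given $\bY_{(K)}$ has a chain as its support, which is (ii). For the last statement, start from a maximizer $\bX$.
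\end{proof}

\section{Sharp bounds in polynomial time}\label{sec:algorithm}

From now on, the marginals are supported on a grid $Z=\{z_1<\dots<z_m\}$ with $m\ge2$, and all data are rational. A window cost is given by $K$, $W$, the weights and an oracle that evaluates $\Phi$ on the grid. The \emph{size} of an instance is an integer $\ell$ that bounds $n$, $m$ and the bit lengths of the data and of the values of $\Phi$. An oracle call counts as one step. We write $\poly(\ell)$ for a polynomial that does not depend on $d$.

\begin{theorem}\label{thm:main}
Let $c$ be a window cost with $d$ marked ranks, and let $F_1,\dots,F_n$ be supported on a grid of $m$ points. Then $\max_{\bX\in\F}\E[c(\bX)]$ and a maximizing coupling with at most $nm$ atoms can be computed exactly in time $m^d\,\poly(\ell)$.
\end{theorem}

The proof uses two classical results.
\begin{enumerate}
\item[(A)] A rational supermodular function on a product of finite chains, or on its sublattice of increasing vectors when the chains agree, can be maximized with an evaluation oracle. The time is polynomial in the total length of the chains and the bit length of the values. This is submodular minimization over a lattice of sets; see \citet[Chapter 10]{GLS88} and \citet{S00}.
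\item[(B)] Suppose that a linear program has a finite optimum and a \emph{separation oracle}, which returns a constraint violated by a given point whenever there is one. Then the optimum and a basic optimal dual solution can be computed. The number of steps and oracle calls is polynomial in the number of variables and the bit lengths of the objective and of a single constraint \citep[Theorem 6.4.9 and Lemma 6.5.15]{GLS88}.
\end{enumerate}

The transport problem is dual to the linear program
\begin{equation}\label{eq:dual}
\min\left\{\sum_{i=1}^n\int u_i\,\mathrm dF_i:\ \sum_{i=1}^nu_i(x_i)\ge c(\bx)\text{ for all }\bx\in Z^n\right\}
\end{equation}
in the variables $u_i:Z\to\R$. To apply (B), we need to solve, for given rational $u_1,\dots,u_n$,
\begin{equation}\label{eq:pricing}
\max_{\bx\in Z^n}\left\{c(\bx)-\sum_{i=1}^nu_i(x_i)\right\}.
\end{equation}
By Lemma~\ref{lem:placement}, the value of \eqref{eq:pricing} is the maximum, over increasing $\tau\in Z^K$, of
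\begin{equation}\label{eq:fixed}
\max_\pi\{\Phi(\bs(\pi);\tau)+A(\pi)\},\qquad\text{where }A(\pi)=\sum_{i:\,\sigma(i)\in R}a_{\sigma(i)}x_i-\sum_{i=1}^nu_i(x_i).
\end{equation}
Here and below, $\pi$ ranges over the placements for $\tau$ with values in $Z$. By Lemma~\ref{lem:exchange}(i),
\begin{equation}\label{eq:A}
A(\pi^+)+A(\pi^-)=A(\pi)+A(\pi').
\end{equation}

We now fix $\tau$, drop it from the notation, and solve \eqref{eq:fixed} for successively larger classes of functions $\Phi$. In these steps, polynomial time refers to $\ell$ and the bit length of $u_1,\dots,u_n$ and of any further coefficients.

\subsection{Convex functions of exceedance counts}

Let $\cS$ be the lattice of increasing vectors in $Z^w$. For $t\in[m-1]$, let $N_t(\bs)=|\{l:s_l>z_t\}|$, and write $\bN(\bs)=(N_t(\bs))_{t\in[m-1]}$. For $\bs,\bs'\in\cS$, we have $\bs\le\bs'$ if and only if $\bN(\bs)\le\bN(\bs')$, and
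\begin{equation}\label{eq:lattice}
\bN(\bs\vee\bs')=\bN(\bs)\vee\bN(\bs'),\qquad\bN(\bs\wedge\bs')=\bN(\bs)\wedge\bN(\bs').
\end{equation}

\begin{lemma}\label{lem:h}
The function
\[
h(\bp)=\max_\pi\{\bp\cdot\bN(\bs(\pi))+A(\pi)\},\qquad\bp\in\R^{m-1},
\]
is supermodular. For rational $\bp$, its value and a maximizing placement can be found in polynomial time.
\end{lemma}

\begin{proof}
We have $\bp\cdot\bN(\bs(\pi))=\sum_{i:\,\sigma(i)=*}\sum_{t:\,z_t<x_i}p_t$. Thus the objective is a sum of terms, each depending on one pair $(x_i,\sigma(i))$. For each index and each slot, choose the best value of $Z$ in the range of that slot. What remains is an $n\times n$ assignment problem with $w$ copies of $*$, which is solvable in polynomial time.

Let $\pi$ and $\pi'$ be optimal for $\bp$ and $\bp'$. Let $\bN,\bN',\bN^+,\bN^-$ be the count vectors of $\pi,\pi',\pi^+,\pi^-$. Lemma~\ref{lem:exchange}(i) and (ii) give $\bN^++\bN^-=\bN+\bN'$ and $\bN^+\ge\bN\vee\bN'$. With absolute values taken componentwise,
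\[
(\bp\vee\bp')\cdot\bN^++(\bp\wedge\bp')\cdot\bN^-
=(\bp\wedge\bp')\cdot(\bN+\bN')+|\bp-\bp'|\cdot\bN^+
\ge\bp\cdot\bN+\bp'\cdot\bN'.
\]
Adding \eqref{eq:A} yields $h(\bp\vee\bp')+h(\bp\wedge\bp')\ge h(\bp)+h(\bp')$.
\end{proof}

If $w=0$, Lemma~\ref{lem:h} already solves \eqref{eq:fixed}, so assume $w\ge1$. Let $\G$ be the convex cone of functions
\begin{equation}\label{eq:g}
g(\bs)=\gamma+\sum_{t=1}^{m-1}g_t(N_t(\bs)),\qquad g_t(N)=\sum_{j=1}^N\delta_{tj},\qquad\delta_{t1}\le\dots\le\delta_{tw},
\end{equation}
with real coefficients $\gamma$ and $\delta_{tj}$. Each $g_t$ is convex, so $g$ is symmetric and supermodular on $\R^w$. By \eqref{eq:lattice}, the restriction of $g$ to $\cS$ is modular, meaning that the supermodular inequality holds there with equality.

\begin{lemma}\label{lem:convex}
For $g\in\G$ with rational coefficients, a maximizer of $g(\bs(\pi))+A(\pi)$ can be found in polynomial time.
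\end{lemma}

\begin{proof}
By convexity, $g_t(N)=\max_{j\in[w]}\{g_t(j)+\delta_{tj}(N-j)\}$ for $N\in\{0,\dots,w\}$. Interchanging the maxima, the required value is
\[
\gamma+\max_{\mathbf j\in[w]^{m-1}}\left\{h\bigl((\delta_{tj_t})_{t\in[m-1]}\bigr)+\sum_{t=1}^{m-1}\bigl(g_t(j_t)-j_t\delta_{tj_t}\bigr)\right\}.
\]
Since $\delta_{tj}$ increases in $j$, Lemma~\ref{lem:h} shows that the expression in braces is supermodular in $\mathbf j$. By (A), we can find an optimal $\mathbf j$. Any placement attaining the corresponding value of $h$ is a maximizer.
\end{proof}

\subsection{Symmetric supermodular functions}

Lemma~\ref{lem:convex} suffices for L-statistics. For a general $\Phi$, we search for a majorant in $\G$ with the same optimal value.

\begin{lemma}\label{lem:majorant}
Let $\Phi$ be symmetric and supermodular. For every maximal chain in $\cS$, there is $g\in\G$ with $g\ge\Phi$ on $\cS$ and $g=\Phi$ on the chain.
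\end{lemma}

\begin{proof}
For $\bs\in\cS$ with an entry equal to $z_t$, $t<m$, let $\Delta_t(\bs)$ be the change in $\Phi$ when one such entry is raised to $z_{t+1}$. Suppose that $\bs\le\bs'$ both have an entry $z_t$. Deleting it from each vector preserves the inequalities between their exceedance counts, so the remaining sorted vectors are still ordered. Symmetry and supermodularity then give
\begin{equation}\label{eq:increment}
\Delta_t(\bs)\le\Delta_t(\bs').
\end{equation}

A maximal chain $\bs^0,\bs^1,\dots$ runs from $(z_1,\dots,z_1)$ to $(z_m,\dots,z_m)$. Each step raises one entry to the next grid point, and hence raises exactly one count by one. For each $(t,j)\in[m-1]\times[w]$, exactly one step raises $N_t$ from $j-1$ to $j$. Let $\delta_{tj}$ be the change in $\Phi$ at that step, and put $\gamma=\Phi(\bs^0)$. By \eqref{eq:increment}, $\delta_{tj}$ increases in $j$. Thus \eqref{eq:g} defines a function $g\in\G$, and $g=\Phi$ on the chain.

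Let $\bs\in\cS$. The sequence $\bs\wedge\bs^r$, $r\ge0$, runs from $\bs^0$ to $\bs$. Suppose that the step from $\bs^r$ to $\bs^{r+1}$ corresponds to $(t,j)$. By \eqref{eq:lattice}, the sequence moves at this step if and only if $j\le N_t(\bs)$, and then it raises one entry from $z_t$ to $z_{t+1}$. The change in $\Phi$ is $\Delta_t(\bs\wedge\bs^r)\le\Delta_t(\bs^r)=\delta_{tj}$. Summing over the steps gives $\Phi(\bs)\le g(\bs)$.
\end{proof}

\begin{proposition}\label{prop:minmax}
For symmetric supermodular $\Phi$,
\begin{equation}\label{eq:minmax}
\max_\pi\{\Phi(\bs(\pi))+A(\pi)\}=\min_{g\in\G,\ g\ge\Phi\text{ on }\cS}\ \max_\pi\{g(\bs(\pi))+A(\pi)\}.
\end{equation}
This value can be computed in polynomial time.
\end{proposition}

\begin{proof}
The inequality $\le$ is immediate. Let $\G_0$ be a finite set containing one function from Lemma~\ref{lem:majorant} for each maximal chain. By the minimax theorem for finite games, some $\bar g$ in the convex hull of $\G_0$ satisfies
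\[
\max_\pi\{\bar g(\bs(\pi))+A(\pi)\}=\max_\mu\min_{g\in\G_0}\E_\mu[g(\bs(\pi))+A(\pi)]=:\bar v,
\]
where $\mu$ ranges over the distributions on placements. Among the optimal $\mu$, choose one that maximizes $\E_\mu[\psi(\bs(\pi))]$.

Suppose that two placements $\pi,\pi'$ in the support of $\mu$ have incomparable window vectors. Remove the same small mass from each, and add it to each of $\pi^+$ and $\pi^-$. By \eqref{eq:A} and Lemma~\ref{lem:exchange}(iii), the new distribution is still optimal and has a larger mean of $\psi$, a contradiction. Hence the window vectors in the support lie in one maximal chain. Some $g\in\G_0$ equals $\Phi$ on this chain, so $\bar v\le\E_\mu[\Phi(\bs(\pi))+A(\pi)]$. Since $\bar g\in\G$ and $\bar g\ge\Phi$ on $\cS$, this proves \eqref{eq:minmax}.

The right-hand side of \eqref{eq:minmax} is a linear program in $(v,\gamma,(\delta_{tj}))$. It minimizes $v$ subject to
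\[
\delta_{t1}\le\dots\le\delta_{tw}\ \text{ for all }t,\qquad
g(\bs)\ge\Phi(\bs)\ \text{ for all }\bs\in\cS,\qquad
v\ge g(\bs(\pi))+A(\pi)\ \text{ for all }\pi .
\]
Given a point, we check the first family of constraints directly. If it holds, we separate the second family by (A), since $\Phi-g$ is supermodular on $\cS$, and the third by Lemma~\ref{lem:convex}. There are $(m-1)w+2$ variables, and each constraint has polynomial bit length. Thus (B) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $m^d$ choices of $\tau$. By Proposition~\ref{prop:minmax}, the value of \eqref{eq:pricing} can be computed in time $m^d$ times a polynomial.

To recover a maximizer, process the $nm$ pairs $(i,z)\in[n]\times Z$ in turn. Increase $u_i(z)$ by one, and undo the increase if the value of \eqref{eq:pricing} drops. The value is preserved, and the set of maximizers can only shrink. A maximizer $\bx$ of the final problem has $x_i\ne z$ whenever the increase at $(i,z)$ was kept, and $x_i=z$ whenever it was undone. This determines $\bx$, which also maximizes the original problem.

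We therefore have a separation oracle for \eqref{eq:dual}. By (B), polynomially many calls give the optimal value and a basic optimal coupling. The transport problem has $nm$ equality constraints, so this coupling has at most $nm$ atoms.
\end{proof}

\subsection{Risk measure bounds}

For $\alpha\in(0,1]$, let $\ES_\alpha(Y)=\alpha^{-1}\int_{1-\alpha}^1F_Y^{-1}(u)\,\mathrm du$, where $F_Y^{-1}$ is the quantile function of $Y$. In the next result, the size $\ell$ also bounds the description lengths of $\rho$ and $\varphi$.

\begin{proposition}\label{prop:risk}
In the setting of Theorem~\ref{thm:main}, let $\rho$ be a finite convex combination of the risk measures $\ES_\alpha$, and let $\varphi$ be a maximum of finitely many increasing affine functions. Then $\max_{\bX\in\F}\rho(\varphi(c(\bX)))$ and a maximizing coupling can be computed in time $m^d\,\poly(\ell)$.
\end{proposition}

\begin{proof}
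We use an additional marginal, as in \citet{EMNP24}. Write $\rho(Y)=\int_0^1\omega(u)F_Y^{-1}(u)\,\mathrm du$, where the increasing step function $\omega$ takes the values $\omega_j\ge0$ on intervals of lengths $q_j$. By the Hardy--Littlewood inequality, $\rho(Y)$ is the maximum of $\E[\omega_JY]$ over the couplings of $Y$ with an index $J$ satisfying $\p(J=j)=q_j$. Our problem is thus a linear program in the law of $(\bX,J)$. Its dual constraints are
\[
v_j+\sum_{i=1}^nu_i(x_i)\ge\omega_j\bigl(\beta c(\bx)+\eta\bigr)
\]
for all $j$, all $\bx\in Z^n$ and all affine pieces $y\mapsto\beta y+\eta$ of $\varphi$. Each right-hand side is a window cost of the same type as $c$. The oracle in the proof of Theorem~\ref{thm:main} separates these constraints, and (B) completes the proof.
\end{proof}

Combining Propositions~\ref{prop:L} and~\ref{prop:risk} with Theorem~\ref{thm:main} gives the following answer to question (b).

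\begin{corollary}\label{cor:unimodal}
Suppose that $\ba$ or $-\ba$ is unimodal. For arbitrary finitely supported marginals and rational data, the values
\[
\min_{\bX\in\F}\E[L_\ba(\bX)],\qquad\max_{\bX\in\F}\E[L_\ba(\bX)],\qquad\max_{\bX\in\F}\ES_\alpha(L_\ba(\bX)),
\]
and couplings attaining them can be computed exactly in polynomial time. For general $\ba$, given a set of marked ranks attaining $d(\ba)$, the two maxima can be computed in time $m^{d(\ba)}\poly(\ell)$.
\end{corollary}

\begin{remark}
Moving each component by at most $\varepsilon$ changes $L_\ba$ by at most $\varepsilon\sum_k|a_k|$. Also, every coupling of rounded marginals arises by rounding a coupling of the original ones. Hence, for arbitrary marginals on $[0,1]$, a grid of $O(1/\varepsilon)$ points gives the values in Corollary~\ref{cor:unimodal} up to an error of $\varepsilon\sum_k|a_k|$.
\end{remark}

\section{Limits of tractability}\label{sec:hard}

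\subsection{The laws of all order statistics}

For identical marginals, the first problem below is decided by \eqref{eq:rychlik}, and the answer to the second is always yes.

\begin{theorem}\label{thm:all}
The following problems are NP-complete, even if each $F_i$ is uniform on one or two integers.
\begin{enumerate}[(i)]
\item Given also finitely supported $G_1,\dots,G_n$, decide whether some $\bX\in\F$ has $X_{(k)}\sim G_k$ for all $k$.
\item For $n$ divisible by $3$, decide whether
\[
\max_{\bX\in\F}\E\bigl[X_{(1)}+X_{(4)}+\dots+X_{(n-2)}\bigr]=\frac13\sum_{i=1}^n\int x\,\mathrm dF_i(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The sum in (ii) is at most $\frac13\sum_iX_i$, with equality if and only if the multiplicity of every value in $\bX$ is divisible by $3$. Thus both problems ask for a joint law satisfying polynomially many linear equations. A basic solution is a certificate of polynomial size, so both are in NP.

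(i) It is NP-complete to decide whether the points of a system of triples can be two-coloured with no monochromatic triple \citep{L73}. Number the nodes of the incidence graph, both points and triples, by $1,\dots,q$. Let $b_v\ge1$ be the degree of $v$, and put $B_v=b_1+\dots+b_v$ and $B_0=0$. Let $J_v=\{0,b_v\}$ for a point and $J_v=\{1,2\}$ for a triple. A colouring exists if and only if the edges can be oriented so that each node $v$ has in-degree in $J_v$. Reversing such an orientation changes each in-degree to the other element of $J_v$.

For each edge $\{u,v\}$, take an \emph{odd} component uniform on $\{2u-1,2v-1\}$ and an \emph{even} component uniform on $\{2u,2v\}$. Then $n=B_q$. Each of the two families encodes an orientation, in which an edge points to $v$ if its component equals $2v-1$ or $2v$.

Let $C_t=|\{i:X_i\le t\}|$. Since $\p(X_{(k)}\le t)=\p(C_t\ge k)$, prescribing $G_1,\dots,G_n$ on $[2q]$ amounts to prescribing the law of each $C_t$. We require that $C_{2v}=B_v$ and that $C_{2v-1}$ be uniform on $B_{v-1}+J_v$. These laws increase stochastically in $t$ and end with $C_{2q}=n$, so they define cdfs $G_k$.

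If these cdfs are attained, then $C_{2v-1}-C_{2v-2}\in J_v$ almost surely, and the odd components encode a valid orientation. Conversely, given a valid orientation, assign it to one family and its reverse to the other, choosing the family by a fair coin. This coupling has the required marginals and counts.

(ii) A \emph{mod $3$ orientation} of a multigraph has in-degree congruent to out-degree modulo $3$ at each node. A connected plane graph is three-colourable if and only if its dual has such an orientation \citep{T54}. Hence deciding its existence is NP-hard \citep{GJS76}. Loops play no role and can be deleted.

Label the nodes by distinct integers. For each edge $\{u,v\}$, take a component uniform on $\{u,v\}$. For each node $v$, take $\deg(v)$ components equal to $v$. Then $n$ is three times the number of edges, and each outcome encodes an orientation. The multiplicity of $v$ is
\[
\mathrm{in}(v)+\deg(v)\equiv\mathrm{out}(v)-\mathrm{in}(v)\pmod 3 .
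\]
Thus equality in (ii) requires a mod $3$ orientation. Conversely, the equal mixture of such an orientation and its reverse is a coupling that attains equality.
\end{proof}

\begin{remark}
The compact linear program of \citet{LSW26} has no analogue for all order statistics, even if $\mathrm P=\mathrm{NP}$. Let $n$ be even, and identify the grid with the edges of the complete graph on $[n]$. In the polytope of attainable tuples $(F_1,\dots,F_n,G_1,\dots,G_n)$, impose the linear conditions that $F_i$ is supported on the edges at $i$ and that $G_{2j-1}=G_{2j}$ for all $j$. Then $X_{(2j-1)}=X_{(2j)}$ almost surely, so the permitted outcomes are exactly the perfect matchings. This section of the polytope therefore projects onto the perfect matching polytope. By \citet{R17}, every linear description of the polytope, with any auxiliary variables, has $2^{\Omega(n)}$ inequalities.
\end{remark}

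\subsection{The number of marked ranks}

The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, satisfiability of $3$-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$ \citep{IPZ01}. Weights with $d$ nonzero entries have $d(\ba)\le d$. The next result therefore shows that, under ETH, the exponent in Theorem~\ref{thm:main} has the right order.

\begin{theorem}\label{thm:eth}
Assume ETH. No algorithm computes $\max_{\bX\in\F}\E[L_\ba(\bX)]$, for all finitely supported marginals and all $\ba\in\{-1,0,1\}^n$ with $d$ nonzero entries, in time $\kappa(d)\,\ell^{o(d)}$ for some function $\kappa$.
\end{theorem}

\begin{proof}
By \citet[Theorem 3.1]{AB21}, for data of polynomial bit length, \eqref{eq:pricing} can be solved with $\poly(n,m)$ steps and evaluations of the optimal transport value for the same cost. The queried marginals also have polynomial bit length. Hence the algorithm in question would solve \eqref{eq:pricing} for $c=L_\ba$ in time $\kappa(d)(nm)^{o(d)+O(1)}$.

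Fix $r$, and split the $M$ clauses of a formula into $r$ groups of at most $\lceil M/r\rceil$ clauses. We may assume that each group is satisfiable. The grid has a point $(j,\theta)$ for each group $j$ and each assignment $\theta$ of its variables that satisfies its clauses. Number these points by $1,\dots,m$ in order of increasing $j$. Then $m\le r8^{\lceil M/r\rceil}$.

Each component has a set of allowed points. For each $j$, take two components that are allowed at exactly the points of group $j$. For each pair $j<j'$, each variable $y$ occurring in both groups and each $b\in\{0,1\}$, take a component $(j,j',y,b)$. It is allowed at $(j,\theta)$ if $\theta(y)=b$, at $(j',\theta')$ if $\theta'(y)\ne b$, and nowhere else. The number $n_j\ge2$ of components allowed at $(j,\theta)$ does not depend on $\theta$, and $n=\sum_jn_j=O(Mr^2)$.

Let $u_i$ be $0$ at the allowed points of component $i$ and $1$ elsewhere. Split $[n]$ into consecutive intervals of lengths $n_1,\dots,n_r$. Let $a_k$ be $1$ at the first rank of each interval, $-1$ at its last rank, and $0$ otherwise. Then $d=2r$ and $L_\ba\le0$. We claim that \eqref{eq:pricing} has value $0$ if and only if the formula is satisfiable.

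A satisfying assignment selects one point from each group, and each component is allowed at exactly one selected point. Placing it there makes the order statistics constant on each interval, which gives the value $0$.

Conversely, if $\bx$ has value $0$, then all its components are at allowed points, and it takes at most $r$ distinct values. The two components reserved for each group force it to use exactly one point $(j,\theta_j)$ from each group. If $\theta_j(y)\ne\theta_{j'}(y)$ for some $j<j'$, then the component $(j,j',y,\theta_{j'}(y))$ is allowed at none of these points. Hence the $\theta_j$ agree on common variables, and together they satisfy the formula.

For any $\delta>0$, a sufficiently large fixed $r$ now gives an $O(2^{\delta M})$ algorithm for satisfiability, contradicting ETH.
\end{proof}

\subsection{Two windows}

For even $n$, let $\bx^{\rm lo}$ and $\bx^{\rm hi}$ consist of the $n/2$ smallest and the $n/2$ largest entries of $\bx$. A symmetric supermodular function of either vector is a window cost with $d=1$. The sum of two such functions can already be intractable.

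\begin{theorem}\label{thm:two}
It is NP-hard to compute $\max_{\bX\in\F}\E[\Phi_1(\bX^{\rm lo})+\Phi_2(\bX^{\rm hi})]$ for symmetric supermodular functions $\Phi_1$ and $\Phi_2$. This holds even if they are given by explicit formulas with integer coefficients in binary, and each $F_i$ is uniform on two points.
\end{theorem}

\begin{proof}
We reduce from the maximum cut problem \citep{GJS76} for a simple graph with nodes $[q]$ and edge set $E$. Let $n=6q$. For $v\in[q]$, write $e=e_v=6(v-1)$ and $f=f_v=n-4(v-1)$, and put
\[
(r_{e+1},\dots,r_{e+6})=(2v-1,\ f,\ f-1,\ f-2,\ f-3,\ 2v).
\]
Then $(r_1,\dots,r_n)$ is a permutation of $[n]$. Let $F_i$ be uniform on $\{-i,r_i\}$. For an outcome $\bx$, let $y_i\in\{-1,1\}$ be the sign of $x_i$, and call $\bx$ \emph{balanced} if $\sum_iy_i=0$. For $j\in\{0,\dots,n\}$, define
\[
U_j=j-2|\{l:x_l^{\rm lo}\ge-j\}|,\qquad V_j=2|\{l:x_l^{\rm hi}\le j\}|-j .
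\]
Each is a sum of decreasing functions of the entries of one half. Hence every product $U_jU_{j'}$ is a symmetric supermodular function of $\bx^{\rm lo}$, and every $V_jV_{j'}$ is one of $\bx^{\rm hi}$. For balanced outcomes,
\[
U_j=\sum_{i\le j}y_i,\qquad V_j=\sum_{i:\,r_i\le j}y_i=-\sum_{i:\,r_i>j}y_i .
\]

Let $Q_1,\dots,Q_{5q}$ list, for $v=1,\dots,q$ in turn, the five products
\begin{equation}\label{eq:five}
V_{2v-1}V_{f-1},\qquad V_{2v-1}V_{f-2},\qquad U_{e+1}U_{e+4},\qquad U_{e+1}U_{e+5},\qquad U_{e+3}U_{e+6}.
\end{equation}
We claim that the balanced outcomes maximizing $(Q_1,\dots,Q_{5q})$ in lexicographic order are exactly those with
\begin{equation}\label{eq:pattern}
(y_{e+1},\dots,y_{e+6})=\xi_v\,(1,-1,-1,1,1,-1)\quad\text{for every }v,\qquad\xi\in\{-1,1\}^q .
\end{equation}
All these outcomes are balanced. Consider a balanced outcome that has this form at the nodes before $v$. Then $U_e=V_{2v-2}=V_f=0$. Put $\xi_v=y_{e+1}$. When the products in \eqref{eq:five} are maximized one after another, they equal in turn
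\[
-\xi_vy_{e+2},\qquad1-\xi_vy_{e+3},\qquad-1+\xi_vy_{e+4},\qquad\xi_vy_{e+5},\qquad-1-\xi_vy_{e+6}.
\]
Each step forces the next sign in \eqref{eq:pattern}, and the maximal values $1,2,0,1,0$ do not depend on $\xi$. The claim follows by induction on $v$.

Next, let $Q_{5q+1}=\sum_{\{u,v\}\in E,\,u<v}U_{6u-5}U_{6v-3}$. On the outcomes \eqref{eq:pattern}, it equals $-\sum_{\{u,v\}\in E}\xi_u\xi_v$, which is twice the size of the cut defined by $\xi$, minus $|E|$. On every outcome, each $Q_j$ is an integer of absolute value at most $n^4$. With $M=4n^4$, define
\[
c(\bx)=\sum_{j=1}^{5q+1}M^{5q+1-j}Q_j-M^{5q+1}\bigl(|\{l:x_l^{\rm lo}>0\}|+|\{l:x_l^{\rm hi}<0\}|\bigr).
\]
The last term is additive over the entries of each half, so $c$ has the required form. The first sum has absolute value at most $M^{5q+1}/3$, so every maximizer of $c$ is balanced. On balanced outcomes, $c$ respects the lexicographic order of $(Q_1,\dots,Q_{5q+1})$. Therefore the maximum of $c$ over the outcomes is a known constant plus twice the size of a maximum cut.

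Finally, the outcomes for $\xi$ and $-\xi$ have the same cost, and their equal mixture has marginals $F_1,\dots,F_n$. Hence this maximum equals $\max_{\bX\in\F}\E[c(\bX)]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finitely supported marginals, the maximal mean of a window cost with boundedly many marked ranks can be computed in polynomial time (Theorem~\ref{thm:main}). This gives both sharp mean bounds and the worst-case ES for every L-statistic with unimodal weights. The same exchange argument yields conditionally comonotonic maximizers for general marginals and regular costs (Theorem~\ref{thm:structure}). Theorems~\ref{thm:all}--\ref{thm:two} show that arbitrary weights, many marked ranks and a second window each lead to intractability under standard complexity assumptions.

Some questions remain. The costs in Theorem~\ref{thm:two} are nonlinear and have exponentially large coefficients, so we have not settled the case of L-statistics with a bounded number, at least two, of long decreasing runs of weights. We have also not treated Value-at-Risk or the lower bound for ES. Finally, our algorithm relies on the ellipsoid method and establishes polynomial complexity only. A practical combinatorial algorithm for unimodal weights would be valuable.

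\begin{thebibliography}{99}
\small

\bibitem[Altschuler and Boix-Adser\`a(2021)]{AB21}
Altschuler, J.~M. and Boix-Adser\`a, E. (2021). Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 42, 100669. Theorem numbers refer to arXiv:2012.05398.

\bibitem[Altschuler and Boix-Adser\`a(2023)]{AB23}
Altschuler, J.~M. and Boix-Adser\`a, E. (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Mathematical Programming}, 199, 1107--1178.

\bibitem[Edmonds(1970)]{E70}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

\bibitem[Ennaji et al.(2024)]{EMNP24}
Ennaji, H., M\'erigot, Q., Nenna, L. and Pass, B. (2024). Robust risk management via multi-marginal optimal transport. \emph{Journal of Optimization Theory and Applications}, 202, 554--581.

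\bibitem[Gale and Politof(1981)]{GP81}
Gale, D. and Politof, T. (1981). Substitutes and complements in network flow problems. \emph{Discrete Applied Mathematics}, 3, 175--186.

\bibitem[Garey et al.(1976)]{GJS76}
Garey, M.~R., Johnson, D.~S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 237--267.

\bibitem[Gr\"otschel et al.(1988)]{GLS88}
Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Harrell and Davis(1982)]{HD82}
Harrell, F.~E. and Davis, C.~E. (1982). A new distribution-free quantile estimator. \emph{Biometrika}, 69, 635--640.

\bibitem[Hosking(1990)]{H90}
Hosking, J.~R.~M. (1990). L-moments: Analysis and estimation of distributions using linear combinations of order statistics. \emph{Journal of the Royal Statistical Society, Series B}, 52, 105--124.

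\bibitem[Impagliazzo et al.(2001)]{IPZ01}
Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 512--530.

\bibitem[Lai and Robbins(1976)]{LR76}
Lai, T.~L. and Robbins, H. (1976). Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73, 286--288.

\bibitem[Lin et al.(2026)]{LSW26}
Lin, L., Sun, L. and Wang, R. (2026). Optimal transport and risk measurement for order statistics. arXiv:2611.39372.

\bibitem[Lorentz(1953)]{L53}
Lorentz, G.~G. (1953). An inequality for rearrangements. \emph{American Mathematical Monthly}, 60, 176--179.

\bibitem[Lov\'asz(1973)]{L73}
Lov\'asz, L. (1973). Coverings and colorings of hypergraphs. In \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12.

\bibitem[Meilijson and N\'adas(1979)]{MN79}
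Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability}, 16, 671--677.

\bibitem[Murota and Shioura(2005)]{MS05}
Murota, K. and Shioura, A. (2005). Substitutes and complements in network flows viewed as discrete convexity. \emph{Discrete Optimization}, 2, 256--268.

\bibitem[Natarajan et al.(2023)]{NPR23}
Natarajan, K., Padmanabhan, D. and Ramachandra, A. (2023). Distributionally robust optimization through the lens of submodularity. Preprint.

\bibitem[Natarajan et al.(2009)]{NST09}
Natarajan, K., Song, M. and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. \emph{Management Science}, 55, 453--469.

\bibitem[Punnen and Aneja(1996)]{PA96}
Punnen, A.~P. and Aneja, Y.~P. (1996). On $k$-sum optimization. \emph{Operations Research Letters}, 18, 233--236.

\bibitem[Rothvoss(2017)]{R17}
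Rothvoss, T. (2017). The matching polytope has exponential extension complexity. \emph{Journal of the ACM}, 64, Article 41.

\bibitem[R\"uschendorf(2013)]{R13}
R\"uschendorf, L. (2013). \emph{Mathematical Risk Analysis}. Springer.

\bibitem[Rychlik(1993)]{R93}
Rychlik, T. (1993). Bounds for expectation of L-estimates for dependent samples. \emph{Statistics}, 24, 1--7.

\bibitem[Rychlik(1995)]{R95}
Rychlik, T. (1995). Bounds for order statistics based on dependent variables with given nonidentical distributions. \emph{Statistics \& Probability Letters}, 23, 351--358.

\bibitem[Schrijver(2000)]{S00}
Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80, 346--355.

\bibitem[Shapley(1962)]{S62}
Shapley, L.~S. (1962). Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly}, 9, 45--48.

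\bibitem[Tchen(1980)]{T80}
Tchen, A.~H. (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability}, 8, 814--827.

\bibitem[Tutte(1954)]{T54}
Tutte, W.~T. (1954). A contribution to the theory of chromatic polynomials. \emph{Canadian Journal of Mathematics}, 6, 80--91.

\end{thebibliography}
\end{document}
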